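# Must Probabilistic Feedback Drive User Impacts? Welfare-Optimal Learning in Large Catalogs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai et al. (2024) showed that a recommender whose objective is exactly user welfare may favor or disfavor content that draws frequent reactions, depending on which no-regret algorithm it runs. We show that in a large catalog this choice is not free: optimal learning has to favor such content. We study Bayesian bandits with many arms and unknown feedback rates $f$, and prove three results. First, if rates are independent of quality and the horizon is geometric, every Bayes-optimal algorithm shows an arm at least as often when its rate rises. This holds for every quality prior, and for bad arms as well as good ones. Second, we find the exact asymptotic cost of limiting this effect. If exposure may grow at most like $f^\rho$, with $0\le\rho\le1$, then under a growth condition on regret the best algorithm performs as if every arm had rate $\mathbb E[f^\rho]/\mathbb E[f^{\rho-1}]$. A black-box transformation attains this without knowing any rate. Third, with Gaussian losses and a positive density of near-optimal arms, the optimal regret is asymptotic to $\sqrt{2T\ln T\ln\ln T/f_{\max}}$, and every algorithm that attains it also asymptotically maximizes engagement. This remains true when engaging content is worse on average.

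## 1 Introduction

A platform learns about content only when users react to it, and some content provokes many more reactions than other content. Dai, Flanigan, Haghtalab, Jagadeesan and Podimata (2024) model this as a bandit in which arm $i$ reveals its loss with an unknown probability $f_i$. They construct no-regret algorithms under which an arm's exposure rises with $f_i$, falls with $f_i$, or stays nearly constant. Their best stochastic regret bounds belong to algorithms under which exposure *falls*. With a fixed set of arms, then, a platform that does not want to reward clickbait seems to give up nothing.

Real platforms hold far more content than they can evaluate, so they must also decide which content to learn about. This leads to our question: *can a platform with a large catalog learn optimally without rewarding content for provoking reactions?*

We show that it cannot, and we compute what restraint costs. The effect is not confined to a short exploration period, because the content that a platform chooses to evaluate is the content that it ends up showing. Two instances of Theorem 5.1 illustrate this. They put numbers on the two motivating examples of Dai et al.

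**Example 1 (Own-group content).** Two equally large groups of creators have the same distribution of quality. A user reacts to one group at rate $0.5$ and to the other at rate $0.1$. Every asymptotically optimal algorithm gives the first group all but $o(T)$ of its $T$ recommendations. Requiring that a higher rate never increase exposure multiplies the optimal regret by $\sqrt3$.

**Example 2 (Incendiary content).** Half the catalog is educational, with rate $0.02$. The other half is incendiary, with rate $0.5$, and top-quality items are ten times rarer there. Every asymptotically optimal algorithm still shows incendiary content in all but $o(T)$ rounds. The same requirement now multiplies regret by about $4.8$.

### 1.1 Our contributions

We work with the arm pull count $\mathtt{APC}$ and the feedback observation count $\mathtt{FOC}$ of Dai et al.

1. **Optimality fixes the sign of the effect (Section 3).** For independent rates and qualities and a geometric horizon, every Bayes-optimal algorithm is positive feedback monotonic in $\mathtt{APC}$. This result is not asymptotic.
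2. **We find the exact trade-off between monotonicity and regret (Section 4).** Dai et al. ask whether one can interpolate between monotonicity and efficient use of information, and whether doing so improves regret. For large catalogs we answer both questions with a family of transformations $\mathrm{BB}_\rho$ and a lower bound that matches it, including the constant.
3. **Maximizing welfare forces maximizing engagement (Section 5).** For Gaussian losses we determine the optimal regret for every $\rho\ge0$ and without any constraint, allowing rates and qualities to be dependent. An algorithm within a factor $c$ of the optimal regret collects at least a $1/c^2-o(1)$ fraction of the largest possible engagement.

| Constraint on $\mathtt{APC}_i$ | Effective rate | Regret ratio in the uniform model | Result |
|---|---|---|---|
| Non-increasing in $f_i$ | $1/\mathbb E[1/f]$ | $\infty$ | Thms. 4.2, 5.1 |
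| Grows at most like $f_i^\rho$, $0<\rho<1$ | $\mathbb E[f^\rho]/\mathbb E[f^{\rho-1}]$ | $\sqrt{1+1/\rho}$ | Thms. 4.2, 5.1 |
| Grows at most like $f_i$ | $\mathbb E[f]$ | $\sqrt2$ | Thms. 4.2, 5.1 |
| None (Gaussian losses) | $f_{\max}$ | $1$ | Thm. 5.1 |

*Table 1: Results for rates independent of quality. An effective rate $L$ means that the best regret is asymptotically that of a catalog whose rates all equal $L$. The third column is the limiting ratio to the unconstrained optimum when means and rates are uniform and losses are Gaussian.*

### 1.2 Related work

**Probabilistic feedback and monotonicity.** The closest work is Dai et al. (2024). Our $\mathrm{BB}_0$ is their transformation $\mathrm{BB}_{\rm Pull}$, and we reuse their coupling of waiting times. They do not prove regret lower bounds for monotonic algorithms. Kleine Buening et al. (2023) design incentives for arms that choose their click rates. A separate literature studies monotonicity in an arm's bid (Babaioff et al., 2009; arXiv:2612.32604).

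**Many-armed bandits.** With deterministic feedback, sharp constants are known for Bernoulli rewards (Berry et al., 1997; Bonald and Proutière, 2013) and for other nonnegative losses whose noise vanishes near the optimum (Chan and Hu, 2018). When the noise does not vanish, the bounds we know differ by logarithmic factors (Wang et al., 2008; Bayati et al., 2020). For uniform means and Gaussian noise, Bayati et al. prove $\Omega(\sqrt T)$ and $O(\sqrt T\log^2T)$. The case $f\equiv1$ of Theorem 5.1 closes this gap.

**Selection under unequal information.** Cornell and Welch (1996) showed that the best-looking of many candidates tends to come from the group that is evaluated more precisely. Our results share this intuition. Here, however, precision is unknown, sampling is adaptive, and the statements cover all optimal or all constrained algorithms.

**Techniques.** The index argument in Lemma A.2 is classical (Gittins, 1979; Banks and Sundaram, 1992). Our search benchmark resembles the idealized algorithm of Chan and Hu (2018), and we charge search costs against a reservation value as in Weitzman (1979) and Kleinberg et al. (2016). The dismissal rule in $\mathrm{BB}_\rho$ is the known Bernoulli factory for $f^\rho$ (see Mendo, 2019). The iterated logarithm enters as in Farrell (1964) and Robbins (1970).

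## 2 Model & Preliminaries

There are arms $i=1,2,\dots$. Arm $i$ has a feedback rate $f_i\in(0,1]$ and a loss distribution $\theta_i$ with mean $\Delta_i\in[0,1]$ and variance at most $1$. In round $t$ the algorithm pulls an arm $i_t$ and incurs a fresh loss drawn from $\theta_{i_t}$. With probability $f_{i_t}$, independently of everything else, it observes this loss. Otherwise the pull is *silent*. An *instance* is a sequence $\mathcal I=(\theta_i,f_i)_{i\ge1}$.

A *catalog* is a law from which the pairs $(\theta_i,f_i)$ are drawn independently. The designer knows this law but not the draws. We assume that $\Delta$ is not constant, and normalize $\operatorname{ess\,inf}\Delta=0$. Write $\Pi$ and $D$ for the laws of $\theta$ and $f$, and let $f_{\max}=\operatorname{ess\,sup}f$. The catalog is *independent* if it equals $\Pi\otimes D$.

The horizon is either *fixed*, with $T$ rounds, or *geometric*, ending after each round with probability $1/T$. Statements that do not name the horizon hold for both. Non-integer horizons are rounded up, and $\sim$ means that the ratio tends to $1$ as $T\to\infty$ for a fixed catalog.

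### 2.1 Measuring the behavior of an algorithm

Let $N_i$ be the number of pulls of arm $i$.

**Definition 1 (Regret).** The Bayesian regret of an algorithm is $\mathrm{Reg}=\mathbb E\sum_i\Delta_iN_i$. Its infimum over all algorithms is $R^\star(T)$. When every rate is replaced by $1$, we write $R_{\rm det}(T)$ for this infimum.

**Definition 2 ($\mathtt{APC}$ and $\mathtt{FOC}$).** We set $\mathtt{APC}_i(\mathcal I)=\mathbb E[N_i\mid\mathcal I]$. The expected number of losses observed from arm $i$ is $\mathtt{FOC}_i(\mathcal I)=f_i\,\mathtt{APC}_i(\mathcal I)$. The *engagement* of an algorithm is $\mathrm{Eng}=\mathbb E\sum_i\mathtt{FOC}_i\le f_{\max}T$.

### 2.2 Feedback monotonicity and its relaxations

Following Dai et al., an algorithm is *positive* (*negative*) *feedback monotonic* in $\mathtt{APC}$ if $\mathtt{APC}_i$ is non-decreasing (non-increasing) in $f_i$ when the rest of the instance is fixed. We relax the negative notion as follows.

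**Definition 3 ($\rho$-capped).** For $\rho\ge0$, an algorithm is *$\rho$-capped* if $\mathtt{APC}_i/f_i^{\rho}$ is non-increasing in $f_i$, for every arm $i$ and every choice of the rest of the instance. The infimum of regret over such algorithms is $R_\rho(T)$.

Under such an algorithm, doubling an arm's rate multiplies its exposure by at most $2^\rho$. The $0$-capped algorithms are exactly the negative monotonic ones, and they include all balanced algorithms. Our bounds involve the Lehmer mean
$$L_\rho=\frac{\mathbb E[f^\rho]}{\mathbb E[f^{\rho-1}]},$$
which is $0$ if the denominator is infinite. It is the harmonic mean at $\rho=0$ and the arithmetic mean at $\rho=1$, and it tends to $f_{\max}$ as $\rho\to\infty$.

## 3 Optimal Algorithms and Implications for APC and FOC

With few arms, a bad arm with a high rate is identified sooner and pulled less. Under optimal learning in a large catalog, even bad arms benefit from a higher rate.

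**Theorem 3.1 (Optimal algorithms are positive monotonic).** *Fix an independent catalog in which $D$ is a non-degenerate law on $(0,1)$, and a geometric horizon with $T>1$. Algorithms with regret $R^\star(T)$ exist, and each of them has the following property for almost every sequence $(\theta_j)$.*

*Take any rates $(f_j)$ and any arm $i$ with $\Delta_i\ne R^\star(T)/T$. Let $\widetilde{\mathcal I}$ be obtained from $\mathcal I=(\theta_j,f_j)_j$ by raising $f_i$ to $\tilde f_i>f_i$. Then*
$$\mathtt{APC}_i(\widetilde{\mathcal I})\ge\mathtt{APC}_i(\mathcal I)\qquad\text{and}\qquad\mathtt{FOC}_i(\widetilde{\mathcal I})\ge\frac{\tilde f_i}{f_i}\,\mathtt{FOC}_i(\mathcal I).$$
*Both inequalities are strict if arm $i$ is pulled twice with positive probability.*

The excluded value of $\Delta_i$ is the one at which the platform is indifferent between keeping a known arm and starting again.

*Proof sketch.* Silence says nothing about quality, but it suggests that the arm will be slow to learn about. An optimal algorithm therefore abandons any arm whose first pull is silent. The probability $f_i$ of surviving that pull cancels the cost $1/f_i$ of each later observation. So the expected number of later *pulls* equals the expected number of later *observations* given survival, and a coupling shows that the latter increases with $f_i$. The full proof is in Appendix A. ∎

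## 4 The Exact Trade-off between Monotonicity and Regret

### 4.1 $\mathrm{BB}_\rho$: Transformation for $\rho$-capped APC

Let $\mathrm{Alg}$ be an algorithm for deterministic feedback, and call its arms *slots*. Our transformation fills each slot by auditioning real arms. Write $\rho=d+\rho'$, where $d=\max(\lceil\rho\rceil-1,0)$ and $\rho'\in[0,1]$. In particular, $d=0$ when $\rho\le1$.

> **Algorithm 1: $\mathrm{BB}_\rho(\mathrm{Alg})$.** Repeatedly ask $\mathrm{Alg}$ for a slot.
>
> 1. If the slot holds an arm, pull that arm until a loss is observed, and return the loss to $\mathrm{Alg}$.
> 2. Otherwise, audition unused arms in index order until one is admitted:
>    - Pull the candidate up to $d$ times, dismissing it at the first silence. Discard these losses.
>    - Then pull it until a loss is observed, but after the $n$-th silence dismiss it with probability $\rho'/n$.
>    - If that loss is observed, admit the arm to the slot and return the loss to $\mathrm{Alg}$.

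The transformation uses neither the rates nor the catalog.

**Theorem 4.1 (Monotonicity and regret of $\mathrm{BB}_\rho$).** *For every $\mathrm{Alg}$ and every $\rho\ge0$, the algorithm $\mathrm{BB}_\rho(\mathrm{Alg})$ is $\rho$-capped. If the catalog is independent, $\rho\le1$ and $L_\rho>0$, its regret is at most $1/L_\rho$ times the regret of $\mathrm{Alg}$ under deterministic feedback.*

*Proof sketch.* For $\rho\le1$, an audition takes $f^{\rho-1}$ pulls on average and succeeds with probability $f^\rho$. Each observation, including the first, then costs $1/L_\rho$ pulls on average. See Appendix B.1. ∎

### 4.2 Matching regret bounds

The trade-off has a universal form when finding a good arm is harder than verifying one.

**Definition 4 (Search-limited).** An independent catalog is *search-limited* if
$$\frac{R_{\rm det}(T)}{\sqrt T}\to\infty\qquad\text{and}\qquad\lim_{\eta\downarrow0}\limsup_{T\to\infty}\frac{\eta\,R_{\rm det}(T)}{R_{\rm det}(\eta T)}=0.$$

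This holds whenever $R_{\rm det}(T)=\Theta(T^\alpha)$ with $1/2<\alpha<1$. It covers sub-Gaussian losses with $\Pr(\Delta\le x)=\Theta(x^\beta)$ for any $\beta>1$ (Proposition B.5). It also covers uniform means with Gaussian losses (Theorem 5.1).

**Theorem 4.2 (Optimal regret of $\rho$-capped algorithms).** *Fix a search-limited catalog and $\rho\in[0,1]$. If $L_\rho>0$, then*
$$R_\rho(T)\sim\frac{R_{\rm det}(L_\rho T)}{L_\rho},$$
*and algorithms of the form $\mathrm{BB}_\rho(\mathrm{Alg})$ attain this. If $L_\rho=0$, then $R_\rho(T)/R_{\rm det}(T)\to\infty$.*

*Proof sketch.* From any algorithm we extract a test for a single arm of rate $f$. This shows that exposure given to good arms must be paid for with exploration, at a price proportional to $1/f$. A $\rho$-capped algorithm cannot shift that exposure toward high rates faster than $f^\rho$. By Chebyshev's association inequality, the average price is then at least $1/L_\rho$. See Appendices B.2–B.4. ∎

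The lower bound also holds for algorithms that are told the rates. Taking $\rho=0$ shows that $\mathrm{BB}_{\rm Pull}$, with a suitable base algorithm, is asymptotically the best negative monotonic algorithm. It is nevertheless suboptimal as soon as rates vary.

**Corollary 4.3.** *If a catalog is search-limited and $D$ is non-degenerate, then $\liminf_T R_\rho(T)/R^\star(T)>1$ for every $\rho<1$.*

## 5 Beyond Independence: Welfare and Engagement

Content that provokes reactions may well be worse on average, so we now let quality depend on the rate.

**Definition 5 (Gaussian catalog).** A catalog is *Gaussian* if $\theta=\mathcal N(\Delta,1)$ and, given $f$, the mean $\Delta$ has a density $h_f$ on $[0,1]$ such that
$$\sup_{f,x}h_f(x)<\infty,\qquad\inf_fh_f(0)>0,\qquad\lim_{x\downarrow0}\sup_f|h_f(x)-h_f(0)|=0.$$

Put $\Lambda_T=\ln T\,\ln\ln T$ and
$$L^\star_\rho=\frac{\mathbb E[h_f(0)f^\rho]}{\mathbb E[h_f(0)f^{\rho-1}]}.$$
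This is the Lehmer mean of the rates of near-optimal arms. It equals $L_\rho$ for independent catalogs.

**Theorem 5.1 (Optimal learners maximize engagement).** *Fix a Gaussian catalog.*

1. *$R^\star(T)\sim\sqrt{2T\Lambda_T/f_{\max}}$.*
2. *For every $\rho\ge0$, $R_\rho(T)/R^\star(T)\to\sqrt{f_{\max}/L^\star_\rho}$, where the limit is $\infty$ if $L^\star_\rho=0$.*
3. *Let $c\ge1$. Any sequence of algorithms with $\mathrm{Reg}\le(c+o(1))R^\star(T)$ has $\mathrm{Eng}\ge(c^{-2}-o(1))f_{\max}T$.*

*The same statements hold with finitely many arms $K\ge\sqrt{T\ln T}$, with regret measured against the best of the $K$ arms.*

Take $c=1$ and any $\delta>0$. By Markov's inequality, an asymptotically optimal algorithm spends all but $o(T)$ rounds, in expectation, on arms with rate above $f_{\max}-\delta$.

*Proof sketch.* Testing an arm of rate $f$ costs about $h_f(0)\Lambda_T/f$ in regret, and almost all of this comes from arms that are nearly optimal. The test finds an arm with $\Delta\le\lambda$ with probability about $h_f(0)\lambda$. The factor $h_f(0)$ cancels, so the cost per success depends on the rate alone. Screening for high rates costs only a constant per arm. See Appendix C. ∎

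Dai et al. simulate many-armed instances of a similar kind, with uniform means and uniform rates. They find a negative correlation between $f_i$ and $\mathtt{APC}_i$ for three algorithms. In our version of that model, asymptotically optimal algorithms concentrate on the highest rates, and negative monotonic algorithms lose an unbounded factor in regret.

## 6 Discussion

In a large catalog, a feed dominated by engaging content does not show that the platform's objective is engagement. A platform that optimizes only user welfare can be driven to such a feed. The items shown have high utility, so any harm lies in effects that utility does not record, such as polarization. A platform that wants to limit those effects must impose a constraint. The transformation $\mathrm{BB}_\rho$ does so at the least possible asymptotic cost in the settings of Theorems 4.2 and 5.1.

Our results have limits. They concern Bayesian regret under a known catalog. Theorem 3.1 relies on the geometric horizon and on independence. The convergence in Theorem 5.1 is very slow, so the constants in Examples 1 and 2 need not be accurate at practical horizons. Outside Gaussian catalogs, we have not determined the asymptotics of $R^\star$, or of $R_\rho$ for $\rho>1$.

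## A Supplemental Materials for Section 3

Put $\gamma=1-1/T$. We let algorithms run forever and give round $t$ weight $\gamma^{t-1}$, which is equivalent to the geometric horizon.

### A.1 The single-arm problem

After $k$ observations and $m$ silences, an arm's posterior is $\pi\otimes D_{k,m}$. Here $\pi$ depends only on the observed losses, and $D_{k,m}(df)\propto f^k(1-f)^mD(df)$. We call $(\pi,k,m)$ the arm's *state*. Let $p_{k,m}$ be the mean of $D_{k,m}$. Each $D_{k,m}$ is non-degenerate, so $0<p_{k,m+1}<p_{k,m}<p_{k+1,m}$.

For a parameter $\lambda$, define
$$Q(\pi,k,m)=\sup_{\tau\ge1}\ \mathbb E\Big[(\lambda-\Delta)\sum_{t=1}^{\tau}\gamma^{t-1}\Big],\qquad W=\max(Q,0).$$
The supremum is over possibly infinite stopping times for pulling an arm in that state. As a function of $\lambda$, the value $Q(\Pi,0,0)$ is continuous, negative at $0$ and nonnegative at $1$. **Fix $\lambda$ so that $Q(\Pi,0,0)=0$.**

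Let $\overline W(\pi,k,m)=\mathbb E\,W(\pi',k,m)$, where $\pi'$ is the posterior after one more loss. The value of each stopping rule is linear in $\pi$, so $\overline W\ge W$. The Bellman equation is
$$Q(\pi,k,m)=\lambda-\mathbb E_\pi\Delta+\gamma\big[p_{k,m}\overline W(\pi,k+1,m)+(1-p_{k,m})W(\pi,k,m+1)\big].\tag{1}$$

**Lemma A.1.** *$Q$ is non-increasing in $m$. If $\pi(\Delta=\lambda)<1$ and $Q(\pi,k,m+1)\ge0$, then $Q(\pi,k,m)>0$.*

*Proof.* Let $Q_n,W_n,\overline W_n$ be the versions restricted to $\tau\le n$, with $W_0=0$. They converge uniformly to $Q,W,\overline W$, and $\overline W_n\ge W_n$. Suppose that $W_n$ is non-decreasing in $k$ and non-increasing in $m$. Then so is $\overline W_n$, and
$$\overline W_n(\pi,k+1,m)\ge W_n(\pi,k+1,m)\ge W_n(\pi,k,m+1).$$
Hence the bracket in the recursion (1) for $Q_{n+1}$ is non-decreasing in $p_{k,m}$. Raising $m$ weakly lowers $p_{k,m}$ and both continuation values, while raising $k$ weakly raises them. So $Q_{n+1}$ and $W_{n+1}$ are monotone in the same way. The first claim follows by induction and passage to the limit.

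If the second claim fails, then $Q(\pi,k,m)=Q(\pi,k,m+1)=0$, and so $W(\pi,k,m+1)=W(\pi,k,m+2)=0$. By (1),
$$\gamma p_{k,m}\overline W(\pi,k+1,m)=\mathbb E_\pi\Delta-\lambda=\gamma p_{k,m+1}\overline W(\pi,k+1,m+1).$$
Since $p_{k,m}>p_{k,m+1}$ and $\overline W\ge0$ is non-increasing in $m$, all three expressions vanish.

Let $Z_n$ be the posterior mean of $\lambda-\Delta$ after $n\ge1$ more pulls, so that $\mathbb EZ_n=0$. The rule that pulls $n$ times, and then continues forever exactly when $Z_n>0$, has value $\gamma^nT\,\mathbb E(Z_n)_+$. This is at most $Q(\pi,k,m)=0$, so $Z_n=0$ almost surely. By the law of large numbers, the infinite record determines $\Delta$, so $Z_n\to\lambda-\Delta$. This contradicts $\pi(\Delta=\lambda)<1$. ∎

**Lemma A.2.** *We have $R^\star(T)=T\lambda$, and this value is attained. Under an optimal algorithm, almost surely in every round, the pulled arm has $Q\ge0$ and every other arm has $Q\le0$.*

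*Proof.* Write $Q_{j,t},W_{j,t}$ for the values of arm $j$ before round $t$. Put $\Psi_t=\sum_jW_{j,t}$. Unused arms contribute zero, so $0\le\Psi_t\le(t-1)T$. The arms are independent under the posterior, so (1) gives
$$\mathbb E[\lambda-\Delta_{i_t}+\gamma\Psi_{t+1}\mid\text{history},i_t]=\Psi_t-e_t,$$
where
$$e_t=W_{i_t,t}-Q_{i_t,t}+(1-\gamma)\sum_{j\ne i_t}W_{j,t}\ge0.$$
Multiplying by $\gamma^{t-1}$ and summing yields $\mathrm{Reg}=T\lambda+\mathbb E\sum_t\gamma^{t-1}e_t$. The algorithm that keeps its arm while $Q>0$, and otherwise takes an unused arm, has $e_t=0$ throughout. Hence $R^\star(T)=T\lambda$, and optimality is equivalent to $e_t=0$ almost surely for every $t$. ∎

### A.2 Proof of Theorem 3.1

**Step 1: Null sets.** Under the prior, two properties hold almost surely in every round. One is the conclusion of Lemma A.2. The other is that the posterior of any arm with $\Delta_j\neq\lambda$ is not concentrated on $\{\Delta=\lambda\}$.

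By Fubini's theorem, for almost every $(\theta_j)$ both properties hold almost surely when the rates are drawn from $D$. Every finite pattern of observations and silences has positive probability under $D$. So the law of a finite history under any fixed rates is absolutely continuous with respect to its law under random rates. Both properties therefore hold for all rates.

**Step 2: From pulls to observations.** Since $Q(\Pi,0,0)=0$, Lemma A.1 gives $Q(\Pi,0,1)<0$. Thus an arm whose first pull is silent is never pulled again.

Let $t_1$ be the time of the first pull of $i$. Its law does not depend on $f_i$. Let $s_k$ be the time of the $k$-th observation from $i$. Times of events that never occur are $\infty$. Let $\mathbb E'$ refer to the run in which the first pull of $i$ is forced to return feedback. Then
$$\mathtt{APC}_i=\mathbb E\gamma^{t_1-1}+f_i\,\mathbb E'\sum_{t>t_1}\gamma^{t-1}\mathbf 1[i_t=i]=\mathbb E\gamma^{t_1-1}+\mathbb E'\sum_{k\ge2}\gamma^{s_k-1}.\tag{2}$$
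The second equality holds because each later pull returns feedback with probability $f_i$, independently of the past.

**Step 3: Coupling.** For $k\ge2$, let $G_k$ and $\widetilde G_k$ be the geometric numbers of pulls of $i$ needed to obtain observation $k$ on $\mathcal I$ and on $\widetilde{\mathcal I}$. Couple them so that $\widetilde G_k\le G_k$. Give both runs the same sequence of observed losses from $i$, and share all other randomness. We claim that $\tilde s_k\le s_k$ for all $k$.

If the runs ever differ, they first do so when some observation $j$ arrives in the fast run while the slow run is silent. Then $\widetilde G_j<G_j$ and $\tilde s_j<s_j$, and earlier observation times agree.

Proceed by induction on $k>j$, and suppose that $s_k<\infty$. Let $\pi$ be the common posterior after $k-1$ observations. At time $s_k$ the slow run pulls $i$ in state $(\pi,k-1,m)$, where $m=\sum_{l=2}^k(G_l-1)$. So $Q(\pi,k-1,m)\ge0$.

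While the fast run waits for observation $k$, its state is $(\pi,k-1,m')$ with
$$m'\le\sum_{l=2}^k(\widetilde G_l-1)\le m-1.$$
By Lemma A.1, every such state has $Q>0$. By Lemma A.2, the fast run pulls $i$ without interruption. Hence $\tilde s_k-\tilde s_{k-1}=\widetilde G_k\le G_k\le s_k-s_{k-1}$, which proves the claim.

Now (2) gives the inequality for $\mathtt{APC}$. The event that $i$ is pulled a second time is independent of $(G_2,\widetilde G_2)$, and $\Pr(\widetilde G_2=1<G_2)=\tilde f_i-f_i>0$. On the intersection of these events $\tilde s_2<s_2$, which gives strictness. The statements about $\mathtt{FOC}$ follow from $\mathtt{FOC}_i=f_i\,\mathtt{APC}_i$. ∎

## B Supplemental Materials for Section 4

### B.1 Proof of Theorem 4.1

**Step 1: One audition.** Let $q=1-f$ and $w_n=\prod_{j=1}^{n-1}(1-\rho'/j)$. After the $d$ preliminary pulls succeed, the $n$-th further pull occurs with probability $w_nq^{n-1}$. The binomial series gives
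$$\sum_{n\ge1}w_nq^{n-1}=(1-q)^{\rho'-1}=f^{\rho'-1}.$$
So an audition uses at most $d$ preliminary pulls, and $f^d f^{\rho'-1}=f^{\rho-1}$ further pulls in expectation. It admits the arm with probability $f^\rho$.

Given admission, the number of further pulls has probabilities proportional to $w_nq^{n-1}$. This family has monotone likelihood ratios, so that number is stochastically non-increasing in $f$.

**Step 2: The cap.** Draw the verdict and length of arm $i$'s audition in advance, whether or not the run completes it. Condition on the horizon, the seed of $\mathrm{Alg}$, the losses that each arm will pass to $\mathrm{Alg}$, and the coins of all other arms. With $f=f_i$,
$$\mathbb EN_i=\mathbb E[N_i;\text{dismissed}]+f^\rho\,\mathbb E[N_i\mid\text{admitted}].$$

Given dismissal after exactly $j$ pulls, $N_i$ does not depend on $f$. This event has probability $f^{j-1}q$ for $j\le d$, and $f^dw_nq^n\rho'/n$ for $j=d+n$. Each of these probabilities, divided by $f^\rho$, is non-increasing in $f$.

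Given admission, couple two rates so that the audition of $i$ and all its later waiting times are no longer at the higher rate. Then $\mathrm{Alg}$ makes the same requests in both runs. The sequence of pulls at the higher rate arises from the other sequence by deleting some pulls of $i$. Every pull of another arm moves weakly earlier, so $N_i$ cannot increase. Hence $\mathtt{APC}_i/f^\rho$ is non-increasing.

**Step 3: Regret.** Let the catalog be independent and $\rho\le1$. Admitted arms are i.i.d. with law $\Pi\otimes D_\rho$, where $D_\rho(df)\propto f^\rho D(df)$. So $\mathrm{Alg}$ sees a deterministic-feedback instance drawn from $\Pi$, and its run is independent of the admitted rates.

A request for a filled slot therefore has its expected regret multiplied by $\int f^{-1}dD_\rho=1/L_\rho$. By Wald's identity, filling a new slot costs $\mathbb E[\Delta]\,\mathbb E[f^{\rho-1}]/\mathbb E[f^\rho]=\mathbb E[\Delta]/L_\rho$, whereas $\mathrm{Alg}$ pays $\mathbb E[\Delta]$. There are at most as many requests as rounds, which proves the bound. ∎

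### B.2 Tests and search algorithms

A *test* sequentially draws a bounded number $\sigma\ge1$ of losses from one arm, possibly using private randomness. It then accepts the arm (the event $\mathrm{acc}$) or rejects it. Its *search algorithm* applies the test to successive slots and stays forever with the first one accepted. We write $\mathbb E_f,\Pr_f$ for an arm drawn from the catalog conditionally on having rate $f$.

**Lemma B.1.** *For any catalog and any test with $\Pr(\mathrm{acc})>0$, applying $\mathrm{BB}_\rho$ to the search algorithm gives*
$$\mathrm{Reg}\le\frac{d+\int f^{\rho-1}\mathbb E_f[\Delta\sigma]\,dD+T\int f^\rho\,\mathbb E_f[\Delta;\mathrm{acc}]\,dD}{\int f^\rho\Pr_f(\mathrm{acc})\,dD}.$$

*Proof.* Let the search run to completion. Apart from preliminary pulls, a candidate of rate $f$ costs
$$f^{\rho-1}\mathbb E_f\Delta+f^\rho\,\mathbb E_f[\Delta(\sigma-1)]/f=f^{\rho-1}\mathbb E_f[\Delta\sigma].$$
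The denominator in the lemma is the probability that a candidate is admitted and accepted. Wald's identity therefore gives the first two terms. The third term is $T$ times the expected mean loss of the accepted arm. It bounds the remaining regret because the horizon is independent of the search and has mean $T$. ∎

### B.3 Lower bounds for arbitrary algorithms

Call a positive function $v$ a *floor* for the catalog if there is $S_0$ such that, for $D$-almost every $f$, all $S\ge S_0$ and all tests,
$$\mathbb E_f[\Delta\sigma]\ge S\,\mathbb E_f[v(S)-\Delta;\ \mathrm{acc}].\tag{3}$$
By conditioning on private randomness, (3) extends to tests that sometimes reject without sampling.

Call $v$ *regular* if $v(S)$ is non-increasing and $Sv(S)$ is non-decreasing for large $S$, and
$$\sqrt S\,v(S)\to\infty,\qquad\lim_{\eta\downarrow0}\limsup_{S\to\infty}\frac{v(S)}{v(\eta S)}=0.$$

A test can simulate any bandit algorithm with the tested arm in position $i$ at rate $f$. It generates the horizon, the other arms and all feedback coins privately. The next two lemmas use such simulations.

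**Lemma B.2 (Short runs).** *Let $v$ be a floor and $n\ge S_0$ an integer. Every algorithm satisfies $\sum_i\mathbb E\min(N_i,n)\le2\,\mathrm{Reg}/v(n)$. In particular, $\mathrm{Reg}\ge Tv(T)/4$ for $T\ge S_0$.*

*Proof.* Fix $i$ and $f$, and put $M=\min(N_i,n)$. Draw $J$ uniformly from $\{1,\dots,n\}$. Simulate the algorithm, drawing a loss at every pull of $i$ and revealing it with probability $f$. Accept just after the $J$-th pull of $i$, and reject if the run ends first.

This test has $\sigma\le M$ and $\Pr_f(\mathrm{acc}\mid\theta)=\mathbb E_f[M\mid\theta]/n$. With $S=n$, (3) gives $\mathbb E_f[\Delta M]\ge\mathbb E_f[(v(n)-\Delta)M]$. Averaging over $f$ and summing over $i$ proves the first claim.

For the second claim take $n=T$. Then $\sum_i\mathbb E\min(N_i,T)\ge\mathbb E\min(\text{horizon},T)\ge T/2$. ∎

**Lemma B.3 (Paying for exposure).** *Let $v$ be a regular floor, and fix $a\in(0,1]$. There is a sequence $\varepsilon_T\to0$ such that, for every algorithm and every measurable $s:(0,1]\to[a,1]$,*
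$$(1+\varepsilon_T)\,\mathrm{Reg}\ge\sum_i\mathbb E[\psi_iN_i],$$
*where*
$$\lambda_i=v(Ts(f_i)),\qquad\psi_i=\frac{s(f_i)}{\max(f_i,a)}(\lambda_i-\Delta_i)_++\min(\Delta_i,\lambda_i).$$

*Proof.* Fix $\eta\in(0,1)$, and let $n=\lceil\eta T\rceil$ and $m=\lceil\eta^2T\rceil$, with $T$ large. Fix $i$ and $f$, and drop the index $i$. Put $s=s(f)$, $M=\min(N,n)$ and $B=\{N>n\}$.

**Step 1: The test.** Simulate the algorithm, drawing a loss only when a pull of $i$ returns feedback. Stop when the run ends or when it is about to pull $i$ for the $(n+1)$-st time. In the first case, reject. In the second case, which is the event $B$, draw $m$ fresh losses and accept if their average is at most $\lambda$. Then
$$\mathbb E_f[\Delta\sigma]=f\,\mathbb E_f[\Delta M]+m\,\mathbb E_f[\Delta;B].$$

If the final decision differs from $\mathbf 1[\Delta\le\lambda]$, then $|\lambda-\Delta|$ is at most the absolute error of the average. That error has mean at most $m^{-1/2}$. So (3) with $S=Ts$ gives
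$$\max(f,a)\,\mathbb E_f[\Delta M]\ge Ts\,\mathbb E_f[(\lambda-\Delta)_+;B]-\frac{T}{\sqrt m}\Pr\nolimits_f(B)-m\,\mathbb E_f[\Delta;B].\tag{4}$$

**Step 2: Converting to exposure.** For either horizon, the expected number of rounds from the $(n+1)$-st pull onward is at most $T$. Hence $T\Pr_f(B\mid\theta)\ge\mathbb E_f[N-M\mid\theta]$. Also, $\mathbf 1_B\le N/n$.

Divide (4) by $\max(f,a)$, and add the inequality $\mathbb E_f[\Delta(N-M)]\ge\mathbb E_f[\min(\Delta,\lambda)(N-M)]$. This gives
$$\mathbb E_f[\Delta N]\ge\mathbb E_f[\psi(N-M)]-\frac{T}{an\sqrt m}\,\mathbb E_fN-\frac{m}{an}\,\mathbb E_f[\Delta N].$$

**Step 3: Summing the errors.** We have $\psi\le\lambda/a\le v(T)/a^2$, because $Sv(S)$ is non-decreasing. Average over $f$, sum over $i$, and use $\sum_i\mathbb EN_i=T$ and both parts of Lemma B.2:
$$\sum_i\mathbb E[\psi_iN_i]\le\mathrm{Reg}\left(1+\frac{2v(T)}{a^2v(n)}+\frac m{an}+\frac{4}{a\eta^2\sqrt T\,v(T)}\right).$$
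The factor on the right depends on neither the algorithm nor $s$. By regularity, its limit superior as $T\to\infty$ tends to $1$ as $\eta\downarrow0$. ∎

**Lemma B.4.** *Let $\nu$ be a finite nonzero measure on $(0,1]$, and put*
$$L^{(a)}=\frac{\int f^\rho\,d\nu}{\int f^\rho/\max(f,a)\,d\nu}\in[a,1].$$
*If $g\ge0$ is bounded and $g(f)/f^\rho$ is non-increasing, then*
$$\int\frac{L^{(a)}}{\max(f,a)}\,g\,d\nu\ge\int g\,d\nu.$$
*As $a\downarrow0$, $L^{(a)}$ decreases to $\int f^\rho d\nu\big/\int f^{\rho-1}d\nu$.*

*Proof.* The functions $g/f^\rho$ and $1/\max(f,a)$ are both non-increasing. They therefore have nonnegative covariance under the probability measure proportional to $f^\rho\nu$, which is the stated inequality. The limit follows from monotone convergence. ∎

### B.4 Proofs of Theorem 4.2 and Corollary 4.3

For an independent catalog, define
$$v(S)=\inf_{\text{tests with }\Pr(\mathrm{acc})>0}\frac{\mathbb E[\Delta\sigma]/S+\mathbb E[\Delta;\mathrm{acc}]}{\Pr(\mathrm{acc})}.\tag{5}$$
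This is a floor by definition. It is non-increasing, $Sv(S)$ is non-decreasing, and $v$ is concave as a function of $1/S$. Lemmas B.1 and B.2, with all rates equal to $1$, give
$$Tv(T)/4\le R_{\rm det}(T)\le Tv(T).\tag{6}$$
So $v$ is regular if the catalog is search-limited.

*Proof of Theorem 4.2.* Apply Lemma B.3 with all rates equal to $1$ and $a=s=1$. Then $\psi_i=v(T)$, and together with (6) this gives $R_{\rm det}(T)\sim Tv(T)$.

If $L_\rho>0$, Theorem 4.1 and Lemma B.1 with $d=0$ give $R_\rho(T)\le Tv(TL_\rho)$.

For the lower bound, take a $\rho$-capped algorithm. Let $s\equiv L^{(a)}$, computed with $\nu=D$, and let $\lambda=v(TL^{(a)})$. Define
$$g_i(f)=\mathbb E[(\lambda-\Delta_i)_+N_i\mid f_i=f].$$
The rate $f_i$ is independent of the rest of the instance, so $g_i(f)/f^\rho$ is non-increasing. Lemmas B.3 and B.4 now give
$$(1+\varepsilon_T)\,\mathrm{Reg}\ge\sum_i\mathbb E\big[\big((\lambda-\Delta_i)_++\min(\Delta_i,\lambda)\big)N_i\big]=Tv(TL^{(a)}).$$

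If $L_\rho>0$, the right side is at least $(L_\rho/L^{(a)})\,Tv(TL_\rho)$. Letting $a\downarrow0$ yields
$$R_\rho(T)\sim Tv(TL_\rho)\sim R_{\rm det}(L_\rho T)/L_\rho.$$
If $L_\rho=0$, regularity shows that $\liminf_Tv(TL^{(a)})/v(T)\to\infty$ as $a\downarrow0$. ∎

*Proof of Corollary 4.3.* We have $R^\star(T)\le Tv(TL_1)\le Tv(T)/L_1$, which settles the case $L_\rho=0$.

Otherwise $\xi=L_1/L_\rho>1$, because tilting the non-degenerate law $D_\rho$ by $f^{1-\rho}$ strictly lowers the mean of $1/f$. Choose $\eta<1/\xi$ such that $v(\eta S)\ge2v(S)$ for large $S$. Concavity in $1/S$ gives
$$v(S/\xi)\ge\Big(1+\frac{\xi-1}{1/\eta-1}\Big)v(S).$$
Take $S=TL_1$ and apply Theorem 4.2. ∎

**Proposition B.5.** *An independent catalog with $1$-sub-Gaussian losses and $\Pr(\Delta\le x)=\Theta(x^\beta)$, where $\beta>1$, has $R_{\rm det}(T)=\Theta(T^{\beta/(\beta+1)})$. It is therefore search-limited.*

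*Proof.* By (6), it suffices to estimate (5). A test that accepts with probability $p$ has $\mathbb E[\Delta\sigma]\ge\mathbb E\Delta$ and $\mathbb E[\Delta;\mathrm{acc}]=\Omega(p^{1+1/\beta})$. Hence $v(S)=\Omega(S^{-1/(\beta+1)})$.

For the upper bound, choose $\lambda=2^{-J}=\Theta(S^{-1/(\beta+1)})$. In stage $j=1,\dots,J$, draw $4j\,4^j$ fresh losses, and reject if their average exceeds $2^{1-j}$. Accept if all stages pass.

An arm with $\Delta\le\lambda$ fails stage $j$ with probability at most $e^{-2j}$, so $\Pr(\mathrm{acc})=\Omega(\lambda^\beta)$. An arm with $\Delta\ge2^{2-j}$ passes stage $j$ with probability at most $\exp(-j4^j\Delta^2/2)\le e^{-8j}$. Therefore $\mathbb E[\sigma\mid\Delta]=O(\Delta^{-2}\ln(2/\Delta))$, and $\mathbb E[\Delta\sigma]=O(1)$ because $\beta>1$. The same bound with $j=J$ gives $\mathbb E[\Delta;\mathrm{acc}]=O(\lambda^{\beta+1})$. Thus $v(S)=O(\lambda^{-\beta}/S+\lambda)$. ∎

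## C Supplemental Materials for Section 5

In this appendix, $\Pr^x$ and $\mathbb E^x$ refer to a test run on $\mathcal N(x,1)$ losses, and $A(x)=\Pr^x(\mathrm{acc})$. All $o(1)$ terms are uniform in $f$.

### C.1 A lower bound for tests

We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). For an event $E$ determined when the test stops,
$$\frac{(x-x_0)^2}{2}\,\mathbb E^x\sigma\ \ge\ \mathrm{kl}\big(\Pr\nolimits^x(E),\Pr\nolimits^{x_0}(E)\big)\ \ge\ \Pr\nolimits^x(E)\ln\frac1{\Pr^{x_0}(E)}-\ln2,\tag{7}$$
where $\mathrm{kl}$ is the binary relative entropy.

**Lemma C.1.** *For every $\varepsilon\in(0,1)$, the function $v(S)=(1-\varepsilon)\sqrt{2\Lambda_S/S}$ is a regular floor for any Gaussian catalog.*

*Proof.* Regularity is immediate. Put $\lambda=v(S)$, $l=\ln\ln S$, and
$$\kappa(x)=x\,\mathbb E^x\sigma+S(x-\lambda)_+A(x).$$
Inequality (3) is equivalent to
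$$\int_0^1\kappa\,h_f\,dx\ \ge\ S\int_0^\lambda(\lambda-x)A(x)h_f(x)\,dx.\tag{8}$$
Fix a small $\delta>0$. Choose $x_1>0$ such that $h_f\ge(1-\delta)h_f(0)$ on $[0,x_1]$ for all $f$. Fix $x_0\in[0,\lambda]$, and let $p=A(x_0)$. All estimates below hold for large $S$, uniformly over tests and over $x_0$.

**Step 1: The case $p\ge\delta$.** For $x\in[2\lambda,x_1]$, define
$$E_x=\{\text{the test rejects, and }\delta^4/x^2<\sigma\le l^2/x^2\}.$$
For a given $\sigma$, the event $E_x$ requires $\delta^2/\sqrt\sigma<x\le l/\sqrt\sigma$. Hence
$$\int\Pr\nolimits^{x_0}(E_x)\,\frac{dx}{x}\le\ln(l/\delta^2).$$
By Markov's inequality, $\Pr^{x_0}(E_x)\le l/\ln S$ outside a set of $dx/x$-measure $o(\ln S)$. For $x$ outside that set, we claim that
$$x\kappa(x)\ge2(1-2\delta)\,p\,l.\tag{9}$$

This is clear if $x\kappa(x)>2l$, so assume otherwise. There are three ways in which $E_x$ can fail under $\Pr^x$.

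- The test may run too long. By Markov's inequality, $\Pr^x(\sigma>l^2/x^2)\le2/l$.
- The test may accept. We have $A(x)\le2\kappa(x)/(Sx)\le l/(S\lambda^2)=o(1)$.
- The test may reject within $\delta^4/x^2$ samples. By Pinsker's inequality, the laws of that many samples under $x$ and $x_0$ differ by at most $\delta^2/2$ in total variation. So this has probability at most $1-p+\delta^2/2$.

Thus $\Pr^x(E_x)\ge p-\delta^2/2-o(1)\ge(1-\delta)p$. By (7),
$$x\kappa(x)\ge x^2\,\mathbb E^x\sigma\ge2(1-\delta)p\,(l-\ln l)-2\ln2,$$
which proves (9). The interval $[2\lambda,x_1]$ has $dx/x$-measure $(\tfrac12+o(1))\ln S$. Integrating (9) gives
$$\int_{2\lambda}^{x_1}\kappa\,dx\ge(1-3\delta)\,p\,\Lambda_S.\tag{10}$$

**Step 2: The case $0<p<\delta$.** Run the test up to $M=\lceil2\delta/p\rceil$ times on fresh losses, and accept as soon as one run accepts. This multiplies $\kappa$ by at most $M$. Since $2\delta\le Mp\le3\delta$, the new acceptance probability at $x_0$ is at least
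$$1-e^{-Mp}\ge(1-2\delta)Mp\ge\delta.$$
Apply (10) to the new test and divide by $M$. We obtain $\int_{2\lambda}^{x_1}\kappa\,dx\ge(1-5\delta)p\Lambda_S$, and this bound now holds for every value of $p$.

**Step 3: Conclusion.** Let $\bar p=\sup_{x_0\le\lambda}A(x_0)$. The left side of (8) is at least $(1-6\delta)h_f(0)\,\bar p\,\Lambda_S$. The right side is at most
$$(1+o(1))\,h_f(0)\,\bar p\,S\lambda^2/2=(1+o(1))(1-\varepsilon)^2h_f(0)\,\bar p\,\Lambda_S.$$
Choosing $\delta<\varepsilon/6$ proves (8) for large $S$. ∎

### C.2 A matching test

**Lemma C.2.** *Fix $L>0$ and $\varepsilon\in(0,1/2)$, and let $\lambda=\sqrt{2\Lambda_T/(LT)}$. There is a test such that*
$$\Pr\nolimits_f(\mathrm{acc})\sim h_f(0)\lambda,\qquad\mathbb E_f[\Delta;\mathrm{acc}]\sim h_f(0)\lambda^2/2,\qquad\mathbb E_f[\Delta\sigma]\le(1+O(\varepsilon)+o(1))\,h_f(0)\Lambda_T.$$

*Proof.* Let $l=\ln\ln T$, $m=\lceil l/\lambda^2\rceil$ and $z=(1+\varepsilon)\sqrt{2l}$. Write $Y_n$ for the sum of the first $n$ losses. Reject at the first $n<m$ with $Y_n>\lambda n+z\sqrt n$. If there is no such $n$, accept exactly when $Y_m\le\lambda m$.

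**Step 1: Acceptance.** Let $x\le\lambda$. Split $[1,m]$ into blocks whose endpoints have ratio $1+\varepsilon$, and apply the Gaussian maximal inequality to each block. Early rejection has probability at most
$$(1+\log_{1+\varepsilon}m)\exp\Big(-\frac{z^2}{2(1+\varepsilon)}\Big)=O_\varepsilon\big((\ln T)^{-\varepsilon}\big).$$
Since $\lambda\sqrt m\to\infty$, we have $A(u\lambda)\to\mathbf 1[u<1]$ for every $u\ge0$ with $u\ne1$. For $u>1$ and large $T$, we also have $A(u\lambda)\le e^{-(u-1)^2/2}$. Substituting $x=u\lambda$ and using dominated convergence gives the first two claims.

**Step 2: Cost.** Arms with $x\le\lambda/\varepsilon$ contribute $O(m\lambda^2/\varepsilon^2)=o(\Lambda_T)$ to $\mathbb E_f[\Delta\sigma]$.

For larger $x$, put $g=x-\lambda\ge(1-\varepsilon)x$. If $n\ge(1+\varepsilon)^2z^2/g^2$, then
$$\Pr\nolimits^x(\sigma>n)\le\Pr\nolimits^x(Y_n\le\lambda n+z\sqrt n)\le\exp\Big(-\frac{\varepsilon^2g^2n}{2(1+\varepsilon)^2}\Big).$$
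Summing over $n$ gives $\mathbb E^x\sigma\le\big((2+O(\varepsilon))\,l+O_\varepsilon(1)\big)/x^2$. Finally,
$$\int_{\lambda/\varepsilon}^1h_f(x)\,\frac{dx}{x}=(\tfrac12+o(1))\,h_f(0)\ln T,$$
which gives the third claim. ∎

### C.3 Proof of Theorem 5.1

**Upper bounds.** Suppose $L=L^\star_\rho>0$, and insert the test of Lemma C.2 into Lemma B.1. Since $d=o(\Lambda_T)$,
$$R_\rho(T)\le(1+O(\varepsilon)+o(1))\Big(\frac{\Lambda_T}{L\lambda}+\frac{T\lambda}2\Big)=(1+O(\varepsilon)+o(1))\sqrt{2T\Lambda_T/L^\star_\rho}.$$
Let $\varepsilon\downarrow0$. Since $R^\star\le R_\rho$ and $L^\star_\rho\to f_{\max}$ as $\rho\to\infty$, this also proves the upper bound in part 1.

**Lower bound for all algorithms.** Apply Lemma B.3 with the floor of Lemma C.1 and $s(f)=\max(f,a)$. Then $\psi_i=v(T\max(f_i,a))$, and $\Lambda_{aT}\sim\Lambda_T$. Recall that $\sum_i\mathbb EN_i=T$ and $\sum_i\mathbb E[f_iN_i]=\mathrm{Eng}$. By Jensen's inequality,
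$$\mathrm{Reg}\ge(1-\varepsilon-o(1))\sqrt{\frac{2\Lambda_T}T}\sum_i\mathbb E\frac{N_i}{\sqrt{f_i+a}}\ge(1-\varepsilon-o(1))\sqrt{\frac{2T\Lambda_T}{\mathrm{Eng}/T+a}}.$$
Using $\mathrm{Eng}\le f_{\max}T$ and letting $a,\varepsilon\downarrow0$ completes part 1. Solving the same inequality for $\mathrm{Eng}$ proves part 3.

**Lower bound for $\rho$-capped algorithms.** Compute $L^{(a)}$ with $\nu(df)=h_f(0)D(df)$. Take $s\equiv L^{(a)}$ and $\lambda=v(TL^{(a)})$, and define
$$g_i(f)=\int_0^\lambda(\lambda-x)\,\mathbb E[N_i\mid\Delta_i=x,f_i=f]\,dx.$$
The cap makes $g_i(f)/f^\rho$ non-increasing. Since $\lambda\to0$,
$$\mathbb E[(\lambda-\Delta_i)_+N_i\mid f_i=f]=(1+o(1))\,h_f(0)\,g_i(f),$$
uniformly in $i$, $f$ and the algorithm. As in the proof of Theorem 4.2, Lemmas B.3 and B.4 give
$$\mathrm{Reg}\ge(1-o(1))\,T\lambda=(1-\varepsilon-o(1))\sqrt{2T\Lambda_T/L^{(a)}}.$$
Letting $a,\varepsilon\downarrow0$ proves part 2.

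**Finitely many arms.** The lower bounds never use that there are infinitely many arms. For the upper bounds, let $\mathrm{BB}_\rho$ pull arm $1$ in all remaining rounds if it runs out of candidates. Step 2 of Appendix B.1 applies unchanged, so the algorithm is still $\rho$-capped.

Each candidate is admitted and accepted with probability $\Omega(\sqrt{\Lambda_T/T})$. For $K\ge\sqrt{T\ln T}$, all $K$ candidates fail with probability at most
$$\exp\big(-\Omega(\ln T\sqrt{\ln\ln T})\big)=o(1/T),$$
which adds $o(1)$ to the regret. Finally, measuring regret against the best of the $K$ arms subtracts $T\,\mathbb E\min_{i\le K}\Delta_i=O(T/K)=o(\sqrt T)$ from every algorithm's regret. None of the asymptotic statements is affected. ∎
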